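# Runge-Kutta methods in optimal control with terminal constraints and conserved quantities

Claude

*Autonomous unpublished manuscript*

**Summary.** If a control system conserves a quantity, such as the length of a quaternion, and the terminal state is prescribed, then one terminal equation is redundant. It need not remain redundant after discretization. We determine its effect on Runge-Kutta schemes with positive weights. The problems considered are smooth and coercive, have no control constraints, and are controllable once the redundant equation is removed. A scheme with distinct stages converges for all such problems with quadratic invariants if and only if it coincides with its transformed adjoint scheme. No scheme converges for all such problems with cubic invariants. Under explicit nondegeneracy conditions, we find the exact order of the optimal cost. For fully actuated motion on a sphere, the order of $s$-stage Radau collocation falls from $2s-1$ to $2s-4$ under velocity control, and to $2s-6$ under torque control. For a minimum energy, rest-to-rest turn of a rigid body about its axis of least inertia, the global optimal values of the three-stage Radau discretization converge to nine times the true value.

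*Mathematics Subject Classification:* 49M25, 65L06

## 1. Introduction

Many control systems conserve a quantity whatever control is applied. Examples are the length of an attitude quaternion, of a Bloch vector, or of a wave function. When the terminal state is prescribed, one terminal equation then follows locally from the others. Most Runge-Kutta schemes do not conserve the quantity, so in the discrete problem this equation is a real constraint. It requires the errors in the conserved quantity to sum to zero, and the optimizer must distort the control to achieve this. We determine the size of the distortion.

For smooth, coercive problems with a free endpoint, Hager [6] showed that the convergence of a scheme with positive weights is governed by two coefficient matrices: the matrix $A$ of the scheme, and the matrix $\bar A$ of its transformed adjoint. We add terminal constraints, assume controllability with respect to the nonredundant ones, and find that the difference $A-\bar A$ decides what happens.

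- A scheme with distinct stages converges for every such problem with quadratic invariants exactly when $A=\bar A$. Otherwise the discrete problem may have no feasible point near the solution, however high the order of the scheme.
- When the invariant is a sum of squares, we bound the error in the optimal cost from below. For a single invariant, and under nondegeneracy conditions, we obtain matching upper bounds. The largest losses found here are for algebraically stable schemes such as Radau collocation. For these schemes, the loss persists when the terminal condition is imposed with a tolerance that is a small fixed fraction of the scheme's drift.
- Gauss collocation is unaffected by quadratic invariants. It loses at least two orders for any other invariant whose leading drift term is nonzero.
- For minimum energy, rest-to-rest turns of a rigid body, three-stage Radau collocation fails to converge to the optimal value for every inertia matrix and every nontrivial turn. This result is global and needs no coercivity assumption.

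The analysis compares the discrete problem with a reduced one in which the redundant equation is deleted. The reduced problem converges at full order and has uniform quadratic growth. Hence the additional cost is comparable to the squared distance from the reduced solution to the feasible controls with zero drift. We estimate this distance by expanding the drift in the stage controls.

The identity for the drift of a quadratic function is due to Burrage and Butcher [2], and its consequence for invariants to Cooper [4]. The failure of Runge-Kutta schemes to conserve cubic invariants is also classical [8, Sect. IV.3]. The pair $(A,\bar A)$ is always a symplectic partitioned scheme [1], [13]; the condition $A=\bar A$ says that the state scheme is itself symplectic. The usefulness of symplectic schemes in control is examined in [3], and convergence results for Radau collocation appear in [7] and [10]. Earlier convergence theory handles terminal constraints through a controllability condition that excludes redundancy [11], or by relaxing them [12]. Gros and Zanon [5] study the loss of constraint qualification caused by invariants in periodic problems, together with reformulations that repair it. Thus the remedy of removing redundant equations is known, and Proposition 3.1, which justifies it, is the expected extension of [6]. Sharma, Goh, Açıkmeşe and Djeumou [14] report transcription failures in rocket landing problems and relate quaternion drift to the symplecticity condition. To our knowledge, the convergence criterion, the reduced orders, and the incorrect limit obtained below are new.

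Section 2 states the main theorems. Section 3 treats the reduced problem, and Sect. 4 expands the drift. Section 5 proves the error estimates, and Sect. 6 proves the convergence criterion. Section 7 applies the theory to standard schemes and to the rigid body.

## 2. The problem and its discretization

We consider the problem

$$
\begin{aligned}
&\text{minimize } C(x(1))\\
&\text{subject to } x'=f(x,u),\quad x(0)=a,\quad \Gamma(x(1))=0,\quad I(x(1))=I(a),
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and $\Gamma$ takes values in $\mathbf R^{n_\Gamma}$. The function $I$, which may be vector valued, is conserved:

$$\nabla I(x)f(x,u)=0\quad\text{for all }x,u .$$

In applications, the last equation of (1) is hidden in a fixed endpoint. For a unit quaternion $\xi$, the condition $\xi(1)=\xi_f$ is locally equivalent to three equations $\Gamma=0$ together with $|\xi(1)|^2=1$. Deleting the last equation of (1) gives the *reduced problem*, which has the same feasible trajectories. Let $H(x,\psi,u)=\psi f(x,u)$, where $\psi$ is a row vector.

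**Smoothness.** *The functions $f$, $C$, $\Gamma$, $I$ are of class $C^\infty$. There are a feasible $C^\infty$ pair $(x^*,u^*)$, a costate $\psi^*$, and a multiplier $\nu^*$ such that $\psi^{*\prime}=-\nabla_xH$, $\nabla_uH=0$, and $\psi^*(1)=\nabla(C+\nu^*\Gamma)(x^*(1))$.*

Derivatives without arguments are evaluated along this extremal. For $v\in L^2$, let $z$ solve $z'=f_xz+f_uv$, $z(0)=0$, and define

$$
Lv=\nabla\Gamma\,z(1),\qquad
\mathcal B(v)=\nabla^2(C+\nu^*\Gamma)[z(1),z(1)]+\int_0^1\nabla^2_{(x,u)}H[(z,v),(z,v)]\,dt .
$$

**Controllability.** *The map $L:L^2\to\mathbf R^{n_\Gamma}$ is onto.*

**Coercivity.** *There is $\alpha>0$ such that $\mathcal B(v)\ge\alpha\|v\|_{L^2}^2$ whenever $Lv=0$.*

We call (1) *regular* if these three conditions hold, and we put $V^*=C(x^*(1))$.

Let $h=1/N$ and $t_k=kh$. As in [6], each stage has its own control:

$$
Y_{ki}=x_k+h\sum_{j=1}^sa_{ij}f(Y_{kj},u_{kj}),\qquad
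x_{k+1}=x_k+h\sum_{i=1}^sb_if(Y_{ki},u_{ki}),\qquad x_0=a. \tag{2}
$$

Throughout, $b_i>0$ and $\sum b_i=1$. The transformed adjoint scheme has the same weights and the coefficients $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. The symmetric matrix $M$ with entries

$$m_{ij}=b_i(a_{ij}-\bar a_{ij})=b_ia_{ij}+b_ja_{ji}-b_ib_j$$

is the algebraic stability matrix of (2). Let $p$ be the order of the partitioned scheme $(A,\bar A)$, called the order for optimal control in [6]. Put $\mathbf c=A\mathbf 1$, with powers taken componentwise. Let $q\ge0$ be the largest integer such that

$$A\mathbf c^{l-1}=\bar A\mathbf c^{l-1}=\mathbf c^l/l,\qquad 1\le l\le q. \tag{3}$$

Then $M\mathbf c^l=0$ for $l<q$. We define

$$\mathbf w=M\mathbf c^q,\qquad \sigma=\mathbf c^q\cdot M\mathbf c^q .$$

For discrete controls and other arrays of stage values, we use the norms $|u_k|^2=\sum_ib_i|u_{ki}|^2$ and $\|u\|^2=\sum_kh|u_k|^2$. Let

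$$\mathcal U_r=\{u:\ |u_{ki}-u^*(t_k)|\le r\text{ for all }k,i\}.$$

Local statements are made for each sufficiently small fixed $r$, and then for all sufficiently small $h$. The stage equations then have a unique solution near $x^*$, and we write $C_h(u)=C(x_N)$ and $\Gamma_h(u)=\Gamma(x_N)$. The letter $c$ denotes a generic constant independent of $h$ and $r$. The symbol $\asymp$ means that each side is at most $c$ times the other. Define

$$
\begin{aligned}
V_h(\epsilon)&=\min\{C_h(u):\ u\in\mathcal U_r,\ |\Gamma(x_N)|+|I(x_N)-I(a)|\le\epsilon\},\\
\bar V_h&=\min\{C_h(u):\ u\in\mathcal U_r,\ \Gamma(x_N)=0\},
\end{aligned}
$$

with $\min\emptyset=\infty$. Thus $V_h:=V_h(0)$ is the local optimal value for the discretization of (1). Section 3 shows that $\bar V_h$ is attained at a unique control $\bar u$, with state $\bar x$, and that $\bar V_h=V^*+O(h^p)$.

We say that a scheme has *distinct stages* if, for some polynomial differential equation and initial point, its stage values are pairwise distinct for all small $h>0$. This holds if the $c_i$ are distinct. It also holds for the classical fourth-order scheme.

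**Theorem 2.1.**

(a) *Suppose that $A=\bar A$, that (1) is regular, and that the components of $I$ are polynomials of degree at most two. Then $V_h=\bar V_h$, and the errors in the cost and in the grid values of the state are $O(h^p)$.*

(b) *If $A\ne\bar A$ and the stages are distinct, there is a regular problem with polynomial data and $I=x_1^2+x_2^2$ for which $V_h=\infty$.*

(c) *For every scheme, there is a regular problem with polynomial data and $I=x_1x_2x_3$ for which $V_h=\infty$.*

*In* (b) *and* (c), *the terminal condition fixes every state except the accumulated cost, and the linearized dynamics of these states are controllable within the level set of $I$.*

For the next two theorems, one component of $I$ is $|Ex|^2$, where $E$ is a $d\times n$ matrix. Put $\xi^*=Ex^*$, and let

$$d_h=|E\bar x_N|^2-|Ea|^2$$

be the drift of the reduced solution. We distinguish two cases:

- If $Ef$ does not depend on $u$ (torque control), put $\rho=2$ and $K(t)=Ef_xf_u$.
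- Otherwise (velocity control), put $\rho=1$ and $K(t)=Ef_u$.

**Theorem 2.2.** *Suppose that (1) is regular, one component of $I$ is $|Ex|^2$, $\xi^*$ is not constant, $q\ge1$, and $\sigma\ne0$. Put*

$$
\gamma=\begin{cases}q-\rho&\text{if $M$ is semidefinite and }\xi^*\cdot\xi^{*(q+1)}\not\equiv0,\\ q+1-\rho&\text{otherwise.}\end{cases}
$$

*There is $c_0>0$ such that, for $0\le\epsilon\le c_0h^{2q+1}$,*

$$V_h(\epsilon)\ge\bar V_h+c_0h^{2\gamma}\ \text{ if }\gamma>0,\qquad V_h(\epsilon)=\infty\ \text{ if }\gamma\le0 .$$

*If $I=|Ex|^2$ is scalar and $M$ is semidefinite, the discretization of (1) has no Kuhn-Tucker point in $\mathcal U_r$.*

**Theorem 2.3.** *Suppose that (1) is regular, $I=|Ex|^2$ is scalar, $\xi^*$ is not constant, $q\ge1$, and $\mathbf w\ne0$.*

(a) *If $\sigma=0$, $(A^{\mathsf T})^{\rho-1}\mathbf w\ne0$, and $K^{\mathsf T}\xi^{*(q+1)}\not\equiv0$, then*

$$V_h-\bar V_h\asymp d_h^2\,h^{-2(q+\rho)}=O(h^{2(q+2-\rho)}).$$

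(b) *If $q\ge\rho$, $K\not\equiv0$, and the quadratic form of $\sigma M$ is negative at some vector in the range of $A^{\rho-1}$, then*

$$V_h-\bar V_h\asymp h^{2(q+1-\rho)}.$$

(c) *Suppose that $q>\rho$, $M$ has rank one, and $\xi^*\cdot\xi^{*(q+1)}\not\equiv0$. If $\xi^{*\prime}(t)\ne0$ and the range of $K(t)$ is $\xi^*(t)^\perp$ for every $t$, then*

$$V_h-\bar V_h\asymp h^{2(q-\rho)}.$$

Table 1 lists the resulting orders. They are verified in Sect. 7 for two explicit problems.

**Table 1.** Order of $V_h-V^*$ for the problems (20). An entry that is not positive means $V_h=\infty$.

| Scheme | $p$ | Velocity control | Torque control |
|---|---|---|---|
| Gauss | $2s$ | at least $2s$ | at least $2s$ |
| Classical fourth order | 4 | at least 4 | 2 |
| Kutta's third order | 3 | 2 | 0 |
| Radau IIA, $s\ge2$ | $2s-1$ | $2s-4$ | $2s-6$ |
| Lobatto IIIC, $s\ge2$ | $2s-2$ | $2s-4$ | $2s-6$ |

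Now let $I$ be any scalar invariant. Let $\mathcal P(x,x',\dots,x^{(s)})$ be the chain rule expression for $\frac{d^{2s+1}}{dt^{2s+1}}I(x(t))$, with all derivatives of $x$ of order above $s$ replaced by zero. Put

$$\Delta=\int_0^1\mathcal P(x^*,x^{*\prime},\dots,x^{*(s)})\,dt .$$

**Theorem 2.4.** *Suppose that (1) is regular, $I$ is scalar, the scheme is $s$-stage Gauss collocation, and $\Delta\ne0$. If $s=1$, then $V_h=\infty$. If $s\ge2$, then $V_h-\bar V_h\ge c^{-1}h^{2s-2}$. If $s\ge2$ and $\Delta\,\nabla^3I[x^{*\prime},f_uv,f_uv]<0$ for some time and some $v\in\mathbf R^m$, then $V_h-\bar V_h\asymp h^{2s-2}$.*

*Remark 2.5.* By (7) below, every minimizer $u^h$ for $V_h$ satisfies $\|u^h-\bar u\|^2\asymp V_h-\bar V_h$. Whenever the theorems give an upper bound, this distance is $O(h)$, and hence $O(h^{1/2})$ in the maximum norm. Thus $u^h$ is interior to $\mathcal U_r$ and is a local minimizer of the unrestricted discrete problem. The exact orders concern the cost and this distance. We do not determine the exact order of the grid values of the state.

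*Remark 2.6.* For scalar $I$, the tolerance in Theorem 2.2 has the best possible order. Indeed, $d_h=O(h^{2q+1})$ by (14), and (7) gives $V_h(\epsilon)=\bar V_h+O(\epsilon)$ for $\epsilon\ge|d_h|$.

## 3. The transformed adjoint system and the reduced problem

We identify a discrete control $v$ with the step function that takes the values $v_{k1},\dots,v_{ks}$ on consecutive subintervals of $[t_k,t_{k+1}]$ with lengths $b_1h,\dots,b_sh$. This is an isometry into $L^2$.

**Proposition 3.1.** *If (1) is regular, the reduced discrete problem has exactly one Kuhn-Tucker point $\bar u$ in $\mathcal U_r$. It satisfies*

$$|\bar x_k-x^*(t_k)|\le ch^p,\qquad|\bar u_{ki}-u^*(t_k+c_ih)|\le ch^{q+1},\qquad p\ge q+1. \tag{4}$$

*For $u\in\mathcal U_r$ and $\delta=\|u-\bar u\|$, we have*

$$\max_k|x_k-\bar x_k|\le c\delta, \tag{5}$$

$$|\Gamma_h'(u)v-Lv|\le c(h+\|u-\bar u\|_\infty)\|v\|, \tag{6}$$

$$c^{-1}\delta^2-c|\Gamma_h(u)|\le C_h(u)-C_h(\bar u)\le c\delta^2+c|\Gamma_h(u)| . \tag{7}$$

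*Proof.* By Controllability, the component of $v$ orthogonal to $\ker L$ has norm at most $c|Lv|$. Coercivity therefore gives

$$\mathcal B(v)+c|Lv|^2\ge\tfrac\alpha2\|v\|^2\quad\text{for all }v\in L^2. \tag{8}$$

Testing (8) with controls concentrated near one time shows that $\nabla_{uu}H$ is positive definite. Near each point of the extremal, the equation $\nabla_uH=0$ thus defines a smooth function $u(x,\psi)$. The pair $(x^*,\psi^*)$ solves a smooth differential equation, which also extends it slightly beyond $[0,1]$.

Integrate this equation from $(a,\psi_0)$ and define

$$S(\psi_0,\nu)=\big(\psi(1)-\nabla(C+\nu\Gamma)(x(1)),\ \Gamma(x(1))\big).$$

A null vector of $S'(\psi^*(0),\nu^*)$ gives a solution $(z,v,\delta\psi,\delta\nu)$ of the linearized optimality system with $Lv=0$. Integrating $(\delta\psi\,z)'$ yields $\mathcal B(v)=0$, so $v=0$ and $z=0$. The remaining equations imply $\delta\nu L=0$, whence $\delta\nu=0$ and $\delta\psi=0$. Thus $S'$ is invertible.

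Let $S_h$ be the corresponding function for the partitioned scheme $(A,\bar A)$. Then $S_h-S=O(h^p)$ locally. Also $S_h'\to S'$ uniformly, because the derivative of the discrete flow is the same scheme applied to the variational equation. Hence $S_h$ has a zero within $O(h^p)$ of $(\psi^*(0),\nu^*)$. By [6, Sect. 3], applied to the cost $C+\nu\Gamma$, this zero gives a Kuhn-Tucker point $\bar u_{ki}=u(Y_{ki},\chi_{ki})$, where the $\chi_{ki}$ are the adjoint stage values.

Multiply $b_i\bar a_{ij}+b_ja_{ji}=b_ib_j$ by $c_j^{l-1}$, sum over $i$ and $j$, and use (3). By induction, $\sum b_ic_i^l=1/(l+1)$ for $l\le q$. By (3), the exact values at the times $t_k+c_ih$ satisfy the stage equations up to $O(h^{q+1})$. These two facts give $p\ge q+1$ and the control estimate in (4). Estimate (5) follows from Gronwall's inequality.

Next let $u\in\mathcal U_r$ and $|\nu-\nu^*|\le c(r+h)$. Let $z_k$, $Z_{ki}$ solve the linearization of (2) in the direction $v$. The Hessian of $\mathcal L=C_h+\nu\Gamma_h$ is

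$$
\mathcal L''(u)[v,v]=\nabla^2(C+\nu\Gamma)(x_N)[z_N,z_N]+\sum_{k,i}hb_i\nabla^2_{(x,u)}H(Y_{ki},\chi_{ki},u_{ki})[(Z_{ki},v_{ki}),(Z_{ki},v_{ki})],
$$

where $\chi$ solves the transformed adjoint equations for $(u,\nu)$. All coefficients here and in the linearized scheme are within $O(r+h)$ of their values on the extremal. Moreover, $Z_{ki}=z_k+O(h|z_k|+h|v_k|)$. If $z(t)$ is the continuous response to the step function $v$, Gronwall's inequality gives

$$|z_k-z(t_k)|\le c(r+h)\|v\|,\qquad |Z_{ki}-z(t)|\le c(r+h^{1/2})\|v\|\quad(t_k\le t\le t_{k+1}).$$

The first inequality, with $r$ replaced by $\|u-\bar u\|_\infty+ch$, proves (6). Together the two give

$$|\mathcal L''(u)[v,v]-\mathcal B(v)|\le c(r+h^{1/2})\|v\|^2 .$$

Take for $\nu$ the multiplier of $\bar u$, and put $v=u-\bar u$. By (6), $|Lv|\le|\Gamma_h(u)|+c(r+h)\delta$. Taylor's formula for $\mathcal L$ and (8) now give (7).

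Finally, consider any Kuhn-Tucker point in $\mathcal U_r$, with multiplier $\nu$. Comparing its stationarity condition with the continuous one gives $\|(\nu-\nu^*)L\|\le c(r+h)(1+|\nu|)$, so $|\nu-\nu^*|\le c(r+h)$. Hence (7) holds with this point in place of $\bar u$. Two distinct such points would each have a larger cost than the other, which is impossible. □

## 4. Expansion of the drift

Let $f_i=f(Y_{ki},u_{ki})$. For a polynomial $Q$ of degree at most two, with quadratic part $x^{\mathsf T}Px$ and $P$ symmetric, expanding (2) gives the identity [2], [4]

$$Q(x_{k+1})-Q(x_k)=h\sum_ib_i\nabla Q(Y_{ki})f_i-h^2\sum_{i,j}m_{ij}f_i^{\mathsf T}Pf_j. \tag{9}$$

For an array $F=(F_1,\dots,F_s)$ of vectors, put $\mathcal M(F)=\sum m_{ij}F_i\cdot F_j$. For $\mathbf y\in\mathbf R^s$, let $\mathbf y\otimes g$ be the array with entries $y_ig$. If $|Ex|^2$ is conserved and $F_i=Ef_i$, then (9) becomes

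$$|Ex_{k+1}|^2-|Ex_k|^2=-h^2\mathcal M(F). \tag{10}$$

**Lemma 4.1.** *Take one step from $x^*(t)+z$ with stage controls $u^*(t+c_ih)+v_i$. For small $h$, $z$, $v$, the array $F_i=Ef_i$ has the form*

$$F=\sum_{l=0}^qh^l\,\mathbf c^l\otimes g_l(t,z)+h^{q+1}R(t,h,z)+h^{\rho-1}\Theta(t,h,z,v), \tag{11}$$

*where all functions are smooth. Here $g_l=\xi^{(l+1)}(t)/l!$, where $\xi=Ex$ and $x$ is the exact solution through $x^*(t)+z$ with control $u^*$. The function $\Theta$ vanishes at $v=0$, and $\partial_v\Theta(t,0,0,0)=A^{\rho-1}\otimes K(t)$. If $|Ex|^2$ is conserved, then*

$$E(x^*(t)+z)\cdot\Theta_i=O(h|v|). \tag{12}$$

*For $v=0$, the expansion remains valid, smoothly in the parameters, if $u^*$ is replaced by a control that depends smoothly on time and on parameters.*

*Proof.* Let $F^0$ be the value of $F$ for $v=0$. By (3), the values $x(t+c_ih)$ satisfy the stage equations up to $O(h^{q+1})$. Hence $F_i^0=\xi'(t+c_ih)+O(h^{q+1})$. Taylor's formula in $h$ gives the first two terms of (11), with a smooth remainder. This argument applies to any smooth family of controls.

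For $\rho=1$, put $\Theta=F-F^0$. For $\rho=2$, $F_i$ depends only on the stage state $Y_i$. By (2), the change in $Y$ caused by $v$ is $h$ times a smooth function whose $v$-derivative at $h=z=v=0$ is $A\otimes f_u$. This gives the stated form of $\Theta$.

Conservation implies $EY_i\cdot F_i=0$, that is,

$$E(x^*(t)+z)\cdot F_i=-h\sum_ja_{ij}F_j\cdot F_i .$$

Subtract the same identity for $F^0$ and divide by $h^{\rho-1}$ to obtain (12). □

Assume now that $q\ge1$, and put

$$\kappa=q+1-\rho\ge0,\qquad g=\xi^{*(q+1)}/q!,\qquad D_h(u)=|Ex_N|^2-|Ea|^2 .$$

For $u\in\mathcal U_r$, write $z_k=x_k-x^*(t_k)$ and $v_{ki}=u_{ki}-u^*(t_k+c_ih)$. The matrix $M$ annihilates the terms of (11) with $l<q$. Summing (10), we obtain

$$
\begin{aligned}
D_h(u)&=-h^{2q+1}\sum_kh\,\mathcal M(W_k),\\
W_k&=\mathbf c^q\otimes g_q(t_k,z_k)+hR(t_k,h,z_k)+h^{-\kappa}\Theta(t_k,h,z_k,v_k).
\end{aligned}\tag{13}
$$

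For $u=\bar u$, (4) gives $\bar W_k=\mathbf c^q\otimes g(t_k)+O(h)$. Therefore

$$d_h=-h^{2q+1}\Big(\sigma\int_0^1|g|^2\,dt+O(h)\Big). \tag{14}$$

A polynomial curve on a sphere is constant. Hence $g\not\equiv0$ whenever $\xi^*$ is not constant.

## 5. Error estimates

*Proof of Theorem 2.2.* Let $u\in\mathcal U_r$ and $\delta=\|u-\bar u\|$. By (5) and (13), $\|W-\bar W\|\le ch^{-\kappa}\delta$. Hence

$$|D_h(u)-d_h|\le ch^{2q+1}\big(h^{-\kappa}\delta+h^{-2\kappa}\delta^2\big).$$

Since $d_h=O(h^{2q+1})$, it follows, for any value of $\sigma$, that

$$|D_h(u)|\le|d_h|/2\quad\text{implies}\quad\delta\ge c^{-1}|d_h|\,h^{-q-\rho}. \tag{15}$$

Let $u$ be feasible with tolerance $c_0h^{2q+1}$. Since $\sigma\ne0$, (14) gives $|d_h|\asymp h^{2q+1}$. For small $c_0$, (15) then yields $\delta\ge c^{-1}h^{q+1-\rho}$.

Suppose next that $M$ is semidefinite. All terms of the sum in (13) then have the same sign. The Cauchy-Schwarz inequality gives $|\sum_iw_iW_{ki}|^2\le|\sigma|\,|\mathcal M(W_k)|$. By (12),

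$$Ex_k\cdot\sum_iw_iW_{ki}=\sigma\,\xi^*(t_k)\cdot g(t_k)+O\big(h+|z_k|+h^{\rho-q}|v_k|\big).$$

Take discrete $L^2$ norms and use (4) and (5):

$$|\sigma|\,\|\xi^*\cdot g\|_{L^2}\le c\Big(\big(h^{-2q-1}|D_h(u)|\big)^{1/2}+h+\delta+h^{\rho-q}\delta\Big).$$

If $\xi^*\cdot g\not\equiv0$ and $c_0$ is small, then $\delta+h^{\rho-q}\delta\ge c^{-1}$.

In all cases, we have shown that $\delta\ge c^{-1}h^{\max(\gamma,0)}$. If $\gamma\le0$, this contradicts $\delta\le r+ch$. If $\gamma>0$, then (7) gives

$$C_h(u)-\bar V_h\ge c^{-1}h^{2\gamma}-ch^{2q+1}.$$

Since $\gamma\le q$, the claimed bound follows after decreasing $c_0$.

Finally, let $I$ be scalar and $M$ semidefinite. Then $D_h$ does not change sign, so its gradient vanishes at every feasible control. A Kuhn-Tucker point would therefore be a Kuhn-Tucker point of the reduced problem, and would equal $\bar u$. This is impossible because $d_h\ne0$. □

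*Proof of Theorem 2.3.* By (7), $V_h-\bar V_h$ is comparable to the squared distance from $\bar u$ to the feasible set. The lower bound in (a) follows from (15). In (b) and (c) we have $\sigma\ne0$, and the lower bounds follow from Theorem 2.2. It remains to construct feasible controls. Choose smooth controls $\phi_\lambda$, linear in $\lambda\in\mathbf R^{n_\Gamma}$, with $L\phi_\lambda=\lambda$.

For (a) and (b), fix $\mathbf y\in\mathbf R^s$ and a smooth control $\varphi$, both to be specified. Put

$$
\begin{aligned}
u_{ki}&=\bar u_{ki}+h^\kappa\big(\phi_\lambda(t_k)+\tau y_i\varphi(t_k)\big),\\
\Psi_h(\lambda,\tau)&=\big(h^{-\kappa}\Gamma_h(u),\ -h^{-2q-1}D_h(u)\big).
\end{aligned}\tag{16}
$$

The map $L$ is integration against a smooth kernel. Applied to the step function in parentheses, it therefore gives

$$\lambda+\tau(\mathbf b\cdot\mathbf y)L\varphi+O\big(h(|\lambda|+|\tau|)\big). \tag{17}$$

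(a) Choose $\mathbf y$ with $\mathbf w\cdot A^{\rho-1}\mathbf y=1$, and let $\varphi=K^{\mathsf T}g$. By Gronwall's inequality, the first and second derivatives of $x_k$ with respect to $(\lambda,\tau)$ are $O(h^\kappa)$ and $O(h^{2\kappa})$. By (13), the second derivatives of $\Psi_h$ are thus bounded, uniformly in $h$, on a fixed ball about the origin.

At the origin, the derivative of $W_k$ in the direction $(\lambda,\tau)$ is

$$\mathbf c^q\otimes e_k+\mathbf c^{\rho-1}\otimes K\phi_\lambda(t_k)+\tau A^{\rho-1}\mathbf y\otimes K\varphi(t_k)+O(h),$$

where the bounded vector $e_k$ comes from the variation of $z_k$. Since $\sigma=0$, we have $\mathbf w\cdot\mathbf c^l=0$ for all $l\le q$. Hence the first two terms contribute only $O(h)$ to the derivative of $\mathcal M(W_k)$. With (6) and (17), we find that $\Psi_h'(0)$ converges to the invertible map

$$(\lambda,\tau)\mapsto\Big(\lambda+\tau(\mathbf b\cdot\mathbf y)L\varphi,\ \ 2\tau\int_0^1|K^{\mathsf T}g|^2dt\Big).$$

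By (14), $|\Psi_h(0)|=h^{-2q-1}|d_h|=O(h)$. The inverse function theorem gives a zero of $\Psi_h$ with norm at most $ch^{-2q-1}|d_h|$. The corresponding control is feasible, and $\|u-\bar u\|_\infty\le c|d_h|h^{-q-\rho}$.

(b) Here $\kappa\ge1$. Choose $\mathbf y$ so that the form of $\sigma M$ is negative at $A^{\rho-1}\mathbf y$, and choose $\varphi$ with $K\varphi\not\equiv0$. Since $\rho-1<q$, we have $M\mathbf c^{\rho-1}=0$. By (6), (13) and (17), $\Psi_h$ converges uniformly on bounded sets to

$$\big(\lambda+\tau(\mathbf b\cdot\mathbf y)L\varphi,\ P(\tau)\big),\qquad P(\tau)=\int_0^1\mathcal M\big(\mathbf c^q\otimes g+\tau A^{\rho-1}\mathbf y\otimes K\varphi\big)\,dt .$$

The constant and leading coefficients of the quadratic $P$ have opposite signs, so $P$ has a simple real root. The limit map therefore has a nondegenerate zero. By the stability of the Brouwer degree, $\Psi_h$ has a zero nearby. This gives a feasible control with $\|u-\bar u\|_\infty\le ch^\kappa$.

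(c) Now $M=\mathbf w\mathbf w^{\mathsf T}/\sigma$. By (10), a step has zero drift exactly when $\sum w_iF_i=0$. We enforce this in every step. Put $\gamma=q-\rho\ge1$. In a step starting from $x^*(t)+z$, sample at the stage times the control

$$
\tilde u(t+\tau)=(u^*+\phi_\lambda)(t+\tau)+\frac{\tau^\gamma}{\gamma!}(\xi^*\cdot\zeta)K^{\mathsf T}\xi^{*\prime}+\frac{\tau^{\gamma+1}}{(\gamma+1)!}K^{\mathsf T}\zeta .
$$

Here $\zeta\in\mathbf R^d$ is a parameter, and $\xi^*$, $\xi^{*\prime}$, $K$ are evaluated at $t$. Let $\xi$ be the exact output for this control. By Lemma 4.1,

$$h^{-q}\sum_iw_iF_i=\frac\sigma{q!}\,\xi^{(q+1)}(t)+h\sum_iw_iR_i , \tag{18}$$

and the right side is smooth in $(t,h,z,\lambda,\zeta)$.

First take $h=z=\lambda=0$. The derivative $\xi^{(l)}(t)$ involves derivatives of the control through order $l-\rho$. For $l>\rho$, the highest of these enters linearly, with coefficient $K$. Thus $\xi^{(l)}(t)=\xi^{*(l)}(t)$ for $l<q$, and

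$$\xi^{(q)}(t)=\xi^{*(q)}(t)+(\xi^*\cdot\zeta)KK^{\mathsf T}\xi^{*\prime}.$$

Differentiate $|\xi|^2=\text{const}$ a total of $q+1$ times. Since $q\ge2$, this gives

$$\xi^*\cdot\xi^{(q+1)}=\xi^*\cdot\xi^{*(q+1)}-(q+1)(\xi^*\cdot\zeta)\,|K^{\mathsf T}\xi^{*\prime}|^2 .$$

The last factor is positive, because $\xi^{*\prime}$ is a nonzero vector in the range of $K$. So the normal component of the equation $\xi^{(q+1)}(t)=0$ determines $\xi^*\cdot\zeta$. The tangential component of $\xi^{(q+1)}(t)$ is $KK^{\mathsf T}\zeta$ plus a function of $\xi^*\cdot\zeta$, and $KK^{\mathsf T}$ is invertible on $\xi^{*\perp}$. Hence (18) has a unique zero $\zeta(t)$. It is continuous in $t$, and the Jacobian there is block triangular and invertible.

By the implicit function theorem and the compactness of $[0,1]$, (18) has a bounded smooth zero $\zeta(t,h,z,\lambda)$ for all small $h$, $z$, $\lambda$. Use it as a feedback in each step. The resulting controls satisfy

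$$u_{ki}=\bar u_{ki}+\phi_\lambda(t_k+c_ih)+O(h^\gamma).$$

By induction and Gronwall's inequality, $z_k=O(|\lambda|+h^\gamma)$, so the feedback is defined in every step. The drift is zero. By (6), the continuous function $\lambda\mapsto\Gamma_h(u)$ satisfies

$$|\Gamma_h(u)-\lambda|\le c(h^\gamma+h|\lambda|+|\lambda|^2).$$

Brouwer's fixed point theorem gives a zero with $\lambda=O(h^\gamma)$. For this feasible control, $\|u-\bar u\|_\infty\le ch^\gamma$. □

*Proof of Theorem 2.4.* Let $X$ be the collocation polynomial on $[t_k,t_{k+1}]$. The derivative of $I(X(t))$ vanishes at the Gauss points. The error formula for Gauss quadrature gives

$$I(x_{k+1})-I(x_k)=k_sh^{2s+1}\,\mathcal P(X,X',\dots,X^{(s)})(\tau_k) \tag{19}$$

for some $\tau_k\in[t_k,t_{k+1}]$, where $k_s>0$ depends only on $s$. Apply (11) with $E$ the identity, $\rho=1$, and $q=s$. Since $X'$ interpolates the $F_i$, we have on this interval

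$$X^{(l)}=x^{*(l)}(t_k)+O\big(h+|z_k|+h^{1-l}|v_k|\big),\qquad 0\le l\le s .$$

If $s=1$, summing (19) gives $I(x_N)-I(a)=k_1h^2(\Delta+O(r+h))\ne0$.

Let $s\ge2$. Then $\mathcal P$ is at most quadratic in $X^{(s)}$, and its quadratic part is a positive multiple of $\nabla^3I(X)[X',X^{(s)},X^{(s)}]$. Suppose that $\|u-\bar u\|=\eta h^{s-1}$ with $\eta\le1$. Then $|v_k|\le ch^{s-3/2}$. The derivatives of $X$ of order below $s$ are thus within $O(h^{1/2})$ of those of $x^*$, uniformly. The derivative of order $s$ is within $O(\eta+h)$ in $L^2$. Therefore

$$I(x_N)-I(a)=k_sh^{2s}\big(\Delta+O(\eta+h^{1/2})\big).$$

Feasibility forces $\eta\ge c^{-1}$, and (7) gives the lower bound.

For the upper bound, use the controls in (16) with $\kappa$ replaced by $s-1$ and with $\mathbf y=\mathbf c^{s-1}/(s-1)!$. Then $X^{(s)}=x^{*(s)}+\tau f_u\varphi+O(h)$, and the lower derivatives converge uniformly. Thus $h^{-2s}(I(x_N)-I(a))$ converges to a quadratic in $\tau$ with constant term $k_s\Delta$. Its leading coefficient is a positive multiple of $\int\nabla^3I[x^{*\prime},f_u\varphi,f_u\varphi]\,dt$. By hypothesis, $\varphi$ can be chosen to give this coefficient the opposite sign. The degree argument in the proof of Theorem 2.3(b) now gives a feasible control with $\|u-\bar u\|_\infty\le ch^{s-1}$. □

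## 6. The convergence criterion

*Proof of Theorem 2.1.* If $A=\bar A$, then $M=0$. By (9), the last terminal equation holds for every discrete control. Part (a) now follows from Proposition 3.1.

For (b) and (c), fix the stated function $I$. Call a polynomial vector field $G$, in any dimension, *admissible* if it conserves $I$, regarded as a function of the first coordinates. The change of $I$ in one step from $x$ has a Taylor series $\sum_jh^je_j^G(x)$ with polynomial coefficients. We first show that some coefficient is nonzero for some admissible $G$.

In case (c), take $G=(x_1,x_2,-2x_3)$. One step multiplies $I$ by $\mathcal R(h)^2\mathcal R(-2h)$, where $\mathcal R$ is the stability function. If this product were identically one, the degree of the rational function $\mathcal R$ would equal twice itself. This is impossible because $\mathcal R'(0)=1$.

In case (b), choose $\mathbf y$ with $\mathbf y\cdot M\mathbf y\ne0$. Take a polynomial equation $\zeta'=G_0(\zeta)$ and $h_0>0$ such that the stage values $\zeta_j(h)$ are analytic on $[0,h_0]$ and distinct at $h_0$. Choose a real polynomial $\Omega$ with $\Omega(\zeta_j(h_0))=y_j$. Write $\xi=x_1+\mathrm ix_2$, and append the equation

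$$\xi'=\mathrm i\varepsilon\,\Omega(\zeta)\,\xi,\qquad\xi(0)=1 .$$

For small $\varepsilon$, the change in $|\xi|^2$ is analytic in $h\in[0,h_0]$. By (10), its value at $h_0$ is $-h_0^2\varepsilon^2\,\mathbf y\cdot M\mathbf y+O(\varepsilon^3)\ne0$. Hence its Taylor series at $h=0$ is not zero.

Let $j$ be the *smallest* index for which some admissible $G$ has $e_j^G\not\equiv0$. Fix such a field $G$ on $\mathbf R^n$, and a point at which both $e_j^G$ and $\partial_1I$ are nonzero. After multiplying $G$ by a small positive number, we may assume that both remain nonzero along the solution $x^\circ(t)$, $0\le t\le1$, starting from this point. With $\mathbf e_l$ denoting the coordinate vectors, consider

$$
\text{minimize }\frac12\int_0^1|u|^2dt\quad\text{subject to}\quad
x'=G(x)+\sum_{l=2}^n\eta_l\,(\partial_1I\,\mathbf e_l-\partial_lI\,\mathbf e_1),\qquad\eta^{(j)}=u .
$$

The second equation is written as a chain of $j$ integrators, and the cost as an additional state. At both ends, require that $x=x^\circ$ and that all variables of the chain vanish. The function $I$ is conserved, and $u^*=0$ is optimal. Let $\Gamma$ consist of the terminal conditions on $x_2,\dots,x_n$ and on the chain. Since $\partial_1I\ne0$, the terminal condition is locally of the form in (1). We have $\nu^*=0$ and $\mathcal B(v)=\|v\|^2$.

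The linearized equation for $\hat z=(z_2,\dots,z_n)$ has the form $\hat z'=B(t)\hat z+\partial_1I(x^\circ)\,\eta$. Any smooth $\hat z$ that vanishes near $t=0$ determines $\eta$, and hence a control. Its derivatives at $t=1$ can be chosen to give arbitrary values to $\hat z(1),\eta(1),\dots,\eta^{(j-1)}(1)$. Thus the problem is regular.

For $u=0$, the enlarged vector field is admissible. By the minimality of $j$, its drift in one step is $h^j\tilde e+O(h^{j+1})$. Here $\tilde e$ is a polynomial in the state that equals $e_j^G$ when the chain variables vanish. Bounded stage controls change the stage values of $\eta$ by $O(h^j)$, and hence change $x_{k+1}$ by $O(h^{j+1})$. For $u\in\mathcal U_r$, it follows that

$$I(x_{k+1})-I(x_k)=h^j\big(e_j^G(x^\circ(t_k))+O(r+h)\big).$$

These increments are all nonzero and of the same sign. Hence $I(x_N)\ne I(a)$, and $V_h=\infty$. □

## 7. Illustrations

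We first verify Table 1. Identify $\mathbf R^2$ with $\mathbf C$, put $\omega^*(t)=1+t^2$, and require $\xi(0)=1$ and $\xi(1)=e^{4\mathrm i/3}$ in the two problems

$$
\begin{aligned}
&\text{minimize }\tfrac12\textstyle\int_0^1(u-\omega^*)^2dt,&&\xi'=\mathrm iu\xi,\\
&\text{minimize }\tfrac12\textstyle\int_0^1u^2dt,&&\xi'=\mathrm i\omega\xi,\quad\omega'=u,\quad\omega(0)=1,\quad\omega(1)=2 .
\end{aligned}\tag{20}
$$

Time and cost are treated as additional states. The first problem has $\rho=1$, and the second has $\rho=2$. In terms of the angle of $\xi$, both are locally controllable, strictly convex linear-quadratic problems. They are therefore regular, with $\xi^{*\prime}=\mathrm i\omega^*\xi^*\ne0$ and $K=\mathrm i\xi^*$. For $l\ge2$,

$$\xi^{*(l)}/\xi^*=(\mathrm i\omega^*)^l+\tbinom l2(\mathrm i\omega^*)^{l-2}\,\mathrm i\omega^{*\prime}+\text{terms of degree at most }2l-6\text{ in }t .$$

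The real part has degree $2l$ for even $l$ and $2l-3$ for odd $l$. Hence $\xi^*\cdot\xi^{*(l)}\not\equiv0$.

*Gauss.* These schemes have $M=0$, and Theorem 2.1(a) applies.

*Radau IIA and Lobatto IIIC.* These schemes satisfy the simplifying assumptions $C(s-1)$ and $D(s-1)$ [9, Sect. IV.5], which give (3) for $l\le s-1$. Their orders $p$ as partitioned schemes are $2s-1$ and $2s-2$ [15]. Their abscissae are distinct, so $M$ has rank at most one. Since $a_{ss}=b_s$, we have $m_{ss}=b_s^2>0$. Thus $M$ is positive semidefinite of rank one, $q=s-1$, and

$$\ker M=\operatorname{span}\{\mathbf c^l:\ 0\le l\le s-2\}. \tag{21}$$

Theorems 2.2 and 2.3(c) give the last two rows of the table.

*Kutta's scheme.* This is scheme (a) in [6, Sect. 6]. It has $q=1$, $\sigma=1/12$, and $m_{11}=-1/36$. Theorem 2.3(b) applies for $\rho=1$, and Theorem 2.2 gives $V_h=\infty$ for $\rho=2$.

*The classical scheme.* Here $q=1$, $\mathbf w=(0,-1,1,0)/12$, $\sigma=0$, and $A^{\mathsf T}\mathbf w\ne0$. Since $K^{\mathsf T}\xi^{*\prime\prime}=\omega^{*\prime}\not\equiv0$, Theorem 2.3(a) applies. For $\rho=2$, the stage states of $\bar u$ are

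$$Y_{ki}=x^*(t_k+c_ih)+h^2(A\mathbf c-\mathbf c^2/2)_i\,x^{*\prime\prime}(t_k)+O(h^3).$$

We have $\mathbf w\cdot\mathbf c^2=0$, $\mathbf w\cdot A\mathbf c=1/48$, and $\xi^{*\prime\prime}\cdot Ef_xx^{*\prime\prime}=\omega^{*\prime}\omega^{*\prime\prime}$. Substitution in (10) gives

$$d_h=-\frac{h^4}{24}\int_0^1\omega^{*\prime}\omega^{*\prime\prime}dt+O(h^5)=-\frac{h^4}{12}+O(h^5).$$

Hence $V_h-\bar V_h\asymp h^2$. This completes the table.

For three-stage Radau collocation under torque control, the order in Table 1 is zero. We now show what can happen globally. Consider the rest-to-rest turn of a rigid body:

$$
\begin{aligned}
&\text{minimize }\frac12\int_0^1|u|^2dt\\
&\text{subject to }\ \xi'=\tfrac12\,\xi\circ\omega,\qquad J\omega'=(J\omega)\times\omega+u,\\
&\phantom{\text{subject to }\ }\xi(0)=\xi_0,\quad\xi(1)=\xi_f,\quad\omega(0)=\omega(1)=0 .
\end{aligned}\tag{22}
$$

Here $\xi\in\mathbf R^4$, the symbol $\circ$ denotes quaternion multiplication, and $\xi_0\ne\xi_f$ are unit quaternions. The inertia matrix $J$ is symmetric and positive definite, with smallest eigenvalue $\mu$. Put $\theta=2\arccos(\xi_0\cdot\xi_f)$. Let $V^*$ now denote the infimum in (22). Let $V_h^\infty$ be the infimum of the discrete cost $\frac12\|u\|^2$ over all solutions of the discrete equations and boundary conditions, with no restriction on their size.

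**Theorem 7.1.** *Discretize (22) by the $s$-stage Radau IIA scheme.*

(a) *If $s\le2$, the discrete problem is infeasible for every $N$.*

(b) *If $s=3$, then $\liminf_{h\to0}V_h^\infty\ge V^*+48\mu^2\theta^2$.*

(c) *Suppose that $s=3$ and $\xi_f=\xi_0\circ(\cos\frac\theta2+\mathbf e\sin\frac\theta2)$, where $|\mathbf e|=1$ and $J\mathbf e=\mu\mathbf e$. Then $V^*=6\mu^2\theta^2$ and*

$$\lim_{h\to0}V_h^\infty=9V^* .$$

*Proof.* By (10), $|\xi_k|$ is nonincreasing. At a feasible point it is therefore identically one, and $\mathcal M(F)=0$ in each step. By (21), which also holds for $s=1$, the collocation polynomial $X$ for $\xi$ has degree at most $s-1$ on each interval. Also, $X\cdot X'$ vanishes at the $s$ collocation times.

(a) For $s=1$, $X$ is constant. For $s=2$, the affine function $X\cdot X'$ has two zeros, so its derivative $|X'|^2$ vanishes. In both cases $\xi_N=\xi_0\ne\xi_f$.

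(b) We need two facts about the scheme. Given $\mathbf y\in\mathbf R^s$, let $P$ be the polynomial of degree at most $s$ with $P(0)=0$ and $P(c_i)=y_i$. Then $(A^{-1}\mathbf y)_i=P'(c_i)$. The quadrature is exact through degree $2s-2$. Writing $P(t)=tZ(t)$, we obtain

$$\sum_i\frac{b_i}{c_i}\,y_i(A^{-1}\mathbf y)_i=\int_0^1Z\,(tZ)'\,dt\ge\frac12\int_0^1Z^2dt\ge\frac12\sum_ib_iy_i^2 . \tag{23}$$

For $\mathbf y=\mathbf 1$, integration by parts and quadrature give $\int_0^1P'Q\,dt=Q(0)$ whenever $\deg Q\le s-1$. Expansion in Legendre polynomials then gives $\int_0^1(P')^2dt=\sum_{l<s}(2l+1)=s^2$. For $s=3$, the numbers $\ell_i=(A^{-1}\mathbf 1)_i$ therefore satisfy

$$\sum b_i\ell_i=1,\qquad\sum b_i\ell_i^2=9,\qquad\sum b_i(\ell_i-1)^2=8. \tag{24}$$

Consider feasible points with bounded cost as $h\to0$. The constants below may depend on this bound. Let $\pi_k=J\omega_k$ and $\pi_{ki}=J\omega_{ki}$, where the $\omega_{ki}$ are the stage values. Since $\pi_{ki}$ is orthogonal to the gyroscopic term, (23) and the stage equations give $|\pi_{ki}|\le c(|\pi_k|+h|u_k|)$. Since $M$ is positive semidefinite, (9) then gives $|\pi_{k+1}|\le|\pi_k|+ch|u_k|$. Thus all grid and stage values of $\omega$ are bounded. The same use of (23) bounds the stage values of $\xi$. The stage equations now give $\omega_{ki}-\omega_k=O(h(1+|u_k|))$.

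On the $k$-th interval, write $X=\beta_0+\beta_1\tau+\beta_2\tau^2$, with the time origin chosen so that the three collocation times $\tau_i$ sum to zero. Comparing $X'$ at two stages gives $|\beta_2|\le c(1+|u_k|)$. Since $X\cdot X'$ vanishes at the $\tau_i$,

$$X\cdot X'=2|\beta_2|^2(\tau-\tau_1)(\tau-\tau_2)(\tau-\tau_3).$$

The coefficient of $\tau^2$ shows that $\beta_1\cdot\beta_2=0$. Hence $|X'|^2=|\beta_1|^2+4|\beta_2|^2\tau^2$. Integration also gives $|X|^2=1+O(h^4|\beta_2|^2)$. Put $\varepsilon_k=h(1+|u_k|^2)$, so that $\sum_kh\varepsilon_k=O(h)$. Since $|\omega_{ki}|=2|X'(\tau_i)|/|X(\tau_i)|$ and $\omega_{k3}=\omega_{k+1}$, we obtain

$$|\omega_{ki}|^2=|\omega_{k+1}|^2+O(h\varepsilon_k). \tag{25}$$

Thus the angular speed must be nearly the same at all three stages.

Fix $\eta>0$ and put $S(\omega)=(|\omega|^2+\eta^2)^{1/2}$. Constants may now depend on $\eta$. Let $n_k=\nabla S(\omega_k)$, so that $|n_k|\le1$, and let $S_k'=(S(\omega_{k+1})-S(\omega_k))/h$. By (25) and Taylor's formula,

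$$n_k\cdot(\omega_{ki}-\omega_k)=hS_k'+O(h\varepsilon_k).$$

Apply $A^{-1}/h$ and subtract the weighted mean over the stages. The gyroscopic term varies by $O(\varepsilon_k)$ between stages. With $\hat u_k=\sum_ib_iu_{ki}$ and $\tilde u_{ki}=u_{ki}-\hat u_k$, we get

$$n_k\cdot J^{-1}\tilde u_{ki}=(\ell_i-1)S_k'+O(\varepsilon_k).$$

By (24), $\sqrt8\,\mu|S_k'|\le|\tilde u_k|+O(\varepsilon_k)$.

The spherical distance from $\xi_k$ to $\xi_{k+1}$ is at most $\frac h2|\omega_k|+O(h\varepsilon_k)$. Summing, and then summing by parts with $S(\omega_0)=S(\omega_N)=\eta$, we obtain

$$
\theta\le\sum_khS(\omega_k)+O(h)=\eta+\sum_kh(\tfrac12-t_k)S_k'+O(h)\le\eta+\frac{\|\tilde u\|}{\sqrt{96}\,\mu}+O(h).
$$

Let $h\to0$ and then $\eta\to0$. It follows that $\liminf\frac12\|\tilde u\|^2\ge48\mu^2\theta^2$.

The step functions $\hat u$ are bounded in $L^2$, and the linear interpolants of the states are bounded in $W^{1,2}$. Every subsequence thus has a further subsequence along which the controls converge weakly and the states converge uniformly. The control enters (22) linearly with a constant coefficient, so the limit is feasible for (22). Hence $\liminf\frac12\|\hat u\|^2\ge V^*$. Since $\|u\|^2=\|\hat u\|^2+\|\tilde u\|^2$, part (b) follows.

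(c) Along any feasible trajectory of (22), the derivative of $|J\omega|$ is at most $|u|$ in magnitude. Hence

$$\mu\theta\le\int_0^1|J\omega|\,dt=\int_0^1(\tfrac12-t)\,|J\omega|'\,dt\le\|u\|_{L^2}/\sqrt{12}.$$

Equality holds for $\omega=6\theta t(1-t)\mathbf e$, so $V^*=6\mu^2\theta^2$. By (b), it remains to construct feasible discrete controls whose cost tends to $54\mu^2\theta^2$.

Take $\omega=2\phi\,\mathbf e$. After left multiplication by $\xi_0^{-1}$, and with $\mathbf e$ identified with $\mathrm i$, the dynamics become $\xi'=\mathrm i\phi\xi$ and $u=2\mu\phi'\mathbf e$. Measure time within a step in units of $h$, with the origin chosen as above. Then $\prod(\tau-\tau_j)=\tau^3+p_1\tau+p_0$ for fixed numbers $p_0$, $p_1$. For real $\alpha_1$, $\alpha_2$, $\beta$, put

$$X(\tau)=1-\alpha_1\tau^2+\mathrm i(\alpha_2+\beta\tau).$$

Then $X\cdot X'=2\alpha_1^2\tau^3+(\beta^2-2\alpha_1)\tau+\alpha_2\beta$. This vanishes at all $\tau_j$ if

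$$\beta^2-2\alpha_1=2\alpha_1^2p_1,\qquad\alpha_2\beta=2\alpha_1^2p_0 .$$

For small $\beta$, these equations have an analytic solution with $\alpha_1=\beta^2/2+O(\beta^4)$ and $\alpha_2=O(\beta^3)$. It follows that $X'(\tau_j)=\mathrm i\vartheta_j(\beta)X(\tau_j)$, with real $\vartheta_j(\beta)=\beta+O(\beta^3)$.

A complex multiple of $X$ is therefore a collocation polynomial, from any given initial value, for the stage values $\phi_{kj}=\vartheta_j(\beta)/h$. It has degree at most two, so the step preserves $|\xi|$ by (10) and (21). The step turns $\xi$ through the angle $\beta+O(\beta^2)$.

In step $k$, choose $\beta=3h\lambda\theta\,t_{k+1}(1-t_{k+1})$, with $\lambda$ near one. The last step has $\beta=0$, so $\omega_N=0$. The total angle is continuous in $\lambda$ and equals $\lambda\theta/2+O(h)$. Hence $\xi_N=\xi_f$ for some $\lambda=1+O(h)$. Solving the stage equations of $\phi$ for the controls gives

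$$u_{kj}=6\mu\theta(1-2t_k)\,\ell_j\,\mathbf e+O(h).$$

By (24), the cost tends to $9\cdot6\mu^2\theta^2$. □

For small $\theta$, the problem in part (c) is a small perturbation of three double integrators, with $\nu^*=O(\theta)$, and is therefore regular. By Proposition 3.1, deleting the single redundant terminal equation then gives a discrete local minimizer with fifth-order accuracy.
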